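# A short proof of a dissipative delay range criterion for linear coupled differential-difference systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Nguang showed that four sum of squares conditions make a linear coupled differential-difference system with polynomial delay kernels stable and dissipative. The delay may be any constant in a compact interval of positive numbers, and the supply rate is quadratic with a negative definite output weight. Their proof invokes a Krasovskii theorem for nonlinear coupled systems, input to state stability of the difference equation, and a matrix Positivstellensatz. We give a self-contained proof that uses none of these. Stability follows by adding two inequalities, which show that a multiple of the functional plus one pointwise term shrinks by a fixed factor over each delay period. Under the same conditions, the argument gives exponential decay of the undisturbed system in the uniform norm, with constants common to all delays in the interval.

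*Keywords:* Coupled differential-difference systems, Range stability, Dissipativity, Exponential stability

## 1. Introduction

A coupled differential-difference system (CDDS) joins a differential equation to a difference equation in continuous time, a form that accommodates both retarded and neutral systems. The difference equation does not smooth its data. A narrow spike in the initial history can return in every delay period while contributing almost nothing to an integral functional. Decay of such a functional therefore does not immediately give decay in the uniform norm.

In the time domain, tractable stability tests can be obtained by projecting the history onto Legendre polynomials (Seuret & Gouaisbaut, 2015). Feng & Nguang (2018) let the matrices of the resulting functional depend polynomially on the delay. Their main result, Theorem 1, certifies stability and dissipativity of a linear CDDS over a whole delay interval through sum of squares (SoS) conditions. A fixed delay counterpart appears in Feng (2017), and the range problem is taken up again in Feng *et al.* (2022).

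To pass from the functional to stability, Feng (2017) and Feng & Nguang (2018) appeal to Theorem 3 of Gu & Liu (2009). This is a theorem on nonlinear systems which, like the method of Pepe *et al.* (2008), requires the difference equation to be input to state stable. For related systems containing a transport equation, Safi *et al.* (2017) instead use a functional equivalent to the $L^2$ energy. That route needs a coercivity estimate, and a further argument to reach the uniform norm. We know of no earlier self-contained proof of the theorem of Feng and Nguang.

This paper gives one. Write $r$ for the delay, $v$ for the functional and $y$ for the variable of the difference equation. We use the matrix inequality of the theorem twice. After integration, it shows that $v$ loses a fixed fraction of its value in one delay period. At a single instant, it is a discrete Liapunov inequality for a quadratic form $h$ in $y(t-r)$, up to an error which the loss of $v$ absorbs. Without disturbance, a weighted sum $W$ of $v$ and $h$ thus satisfies
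$$W(t+r)\le(1-\kappa)W(t)$$
for some $\kappa\in(0,1)$, and this controls the whole state at once.

The functional, the SoS conditions and the computation of $\dot v$ are due to Feng & Nguang (2018), and the integral inequality is that of Seuret & Gouaisbaut (2015). Bounding an energy by what is dissipated during a later time window is a classical method for damped wave equations (Haraux, 1989), applied to delay terms by Nicaise & Pignotti (2006). Adding weighted Liapunov functions is a standard device for cascades (Sontag & Teel, 1995). Our contribution is to draw both estimates directly from the given matrix inequality, so that no general stability theorem is needed.

Section 2 describes the system, and Section 3 collects definitions and two elementary lemmas. Section 4 states and proves the theorem and compares the proof with the original one. Since the conditions are unchanged, we present no new numerical examples.

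**Notation**

We write $|u|$ for the Euclidean norm, $\|X\|$ for the induced matrix norm, and $|u|_M^2:=u^\top Mu$ for $M\succeq0$. Further, $\mathrm{Sy}(X):=X+X^\top$, $\mathrm{Col}$ stacks blocks vertically, $\oplus$ is the diagonal sum and $\otimes$ is the Kronecker product. The history of $y$ is $y_t(\tau):=y(t+\tau)$ for $\tau\in[-r,0)$, and $\|\cdot\|_\infty$ is the supremum norm on $[-r,0)$. A dot denotes the right derivative in time. Empty blocks are allowed.

## 2. Problem Formulation

Fix $0<r_1<r_2$. For a constant delay $r\in[r_1,r_2]$ and $t\ge0$, consider
$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2y(t-r)+A_3(r)\int_{-r}^0L_d(\tau)y(t+\tau)\,d\tau+D_1w(t),\\
y(t)&=A_4x(t)+A_5y(t-r),\\
z(t)&=C_1x(t)+C_2y(t-r)+C_3(r)\int_{-r}^0L_d(\tau)y(t+\tau)\,d\tau+D_2w(t),
\end{aligned}\tag{1}
$$
with $x(0)=\xi$ and $y_0=\phi$. Here $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^\nu$, $z(t)\in\mathbb R^m$ and $w\in L^2([0,\infty);\mathbb R^q)$. The history $\phi$ is bounded and right-continuous. The matrices $A_3(r)$ and $C_3(r)$ are polynomial in $r$, and the other coefficients are constant. The kernel $L_d(\tau)\in\mathbb R^{\varrho\times\nu}$, where $\varrho=(d+1)\nu$, is defined in subsection 3.1.

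In a solution, $x$ is locally absolutely continuous, the first equation holds almost everywhere, and the other two hold everywhere.

**Remark 1.** The method of steps gives a unique solution. On $[0,r)$, substituting $y(t)=A_4x(t)+A_5\phi(t-r)$ and integrating produces a linear Volterra equation for $x$ with bounded kernel. Picard iteration solves it, and the step can be repeated. The resulting $y$ is locally bounded and right-continuous. If $w$ is right-continuous, the first equation holds at every $t\ge0$.

## 3. Preliminaries

### 3.1. Legendre polynomials

Let $p_k(u):=\sum_{j=0}^k\binom kj\binom{k+j}{j}u^j$ be the Legendre polynomials on $[-1,0]$. They are orthogonal, with $\int_{-1}^0p_k(u)^2du=1/(2k+1)$ (Gautschi, 2004). Put
$$L_d(\tau):=\mathrm{Col}\big(p_0(\tau/r),\dots,p_d(\tau/r)\big)\otimes I_\nu,\qquad \mathsf D_d:=\mathrm{diag}(1,3,\dots,2d+1).$$
Since $p_0,\dots,p_d$ form a basis of the polynomials of degree at most $d$, there is a unique matrix $\widehat{\mathsf L}_d$, independent of $r$, such that
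$$L_d'(\tau)=r^{-1}\widehat{\mathsf L}_dL_d(\tau).\tag{2}$$

### 3.2. Range stability and dissipativity

**Definition 1.** System (1) is *exponentially stable uniformly over* $[r_1,r_2]$ if there are $C,\alpha>0$ such that, for every $r\in[r_1,r_2]$, all solutions with $w=0$ satisfy
$$\max\{|x(t)|,\|y_t\|_\infty\}\le Ce^{-\alpha t}\max\{|\xi|,\|\phi\|_\infty\},\qquad t\ge0.\tag{3}$$

As (1) is time-invariant, this implies global uniform asymptotic stability of the origin for each $r\in[r_1,r_2]$.

The supply rate is
$$s(z,w):=z^\top J_1z+2z^\top J_2w+w^\top J_3w,\tag{4}$$
where $J_1$ and $J_3$ are symmetric.

**Definition 2.** System (1) is *dissipative over* $[r_1,r_2]$ if there is a functional $v(r,\xi,\phi)$ with the following property. For every $r\in[r_1,r_2]$ and every solution, $v(t):=v(r,x(t),y_t)$ is locally absolutely continuous, and $\dot v(t)\le s(z(t),w(t))$ whenever the first equation of (1) holds at $t$.

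The inequality is thus required at every $t\ge0$ for right-continuous $w$, and almost everywhere for general $w\in L^2$.

### 3.3. An integral inequality and a differentiation rule

The first lemma is the Bessel–Legendre inequality of Seuret & Gouaisbaut (2015), with its usual proof.

**Lemma 1.** *If $M\succeq0$, $f\in L^2([-r,0];\mathbb R^\nu)$ and $\eta=r^{-1}\int_{-r}^0L_d(\tau)f(\tau)\,d\tau$, then*
$$\int_{-r}^0|f(\tau)|_M^2\,d\tau\ge r|\eta|^2_{\mathsf D_d\otimes M}.\tag{5}$$

*Proof.* Write $\eta=\mathrm{Col}(\eta_0,\dots,\eta_d)$ and set $\hat f(\tau)=\sum_{k=0}^d(2k+1)p_k(\tau/r)\eta_k$. Both $\int\hat f^\top Mf$ and, by orthogonality, $\int\hat f^\top M\hat f$ equal the right side of (5). Now expand $\int|f-\hat f|_M^2\ge0$. ∎

**Lemma 2.** *Let $k$ be a polynomial, and let $f:[-r,\infty)\to\mathbb R$ be locally bounded and right-continuous. Then $\int_{-r}^0k(\tau)f(t+\tau)\,d\tau$ is locally absolutely continuous in $t\ge0$, with right derivative*
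$$k(0)f(t)-k(-r)f(t-r)-\int_{-r}^0k'(\tau)f(t+\tau)\,d\tau.$$

*Proof.* The integral equals $\int_{t-r}^tk(\sigma-t)f(\sigma)\,d\sigma$, which is a linear combination of terms $t^i\int_{t-r}^t\sigma^jf(\sigma)\,d\sigma$. Apply the product rule to each term. ∎

### 3.4. Sums of squares

We write $X\in\mathrm{SoS}$ if $X(r)=G(r)^\top G(r)$ for a polynomial matrix $G$. We write $X\in\mathrm{SoS}_+$ if, in addition, $X(r)\succ0$ for all real $r$. The latter class contains the matrices with a positive definite Gram certificate used by Feng & Nguang (2018, Remark 4). No degree bounds are imposed, so every choice of degrees in that paper is covered.

## 4. Main Result on Dissipative Stability

### 4.1. The Krasovskii functional

Let $P(r)$, $S(r)$, $U(r)$ be symmetric polynomial matrices of sizes $n+\varrho$, $\nu$, $\nu$. From now on the argument $r$ is suppressed. Along a solution of (1), define
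$$
\begin{gathered}
\eta(t):=\frac1r\int_{-r}^0L_d(\tau)y(t+\tau)\,d\tau,\qquad \zeta(t):=\mathrm{Col}\big(x(t),r\eta(t)\big),\\
\chi(t):=\mathrm{Col}\big(w(t),x(t),y(t-r),\eta(t)\big).
\end{gathered}\tag{6}
$$
The functional of Feng & Nguang (2018) is the following bounded quadratic form in $(x(t),y_t)$:
$$v(t):=\zeta(t)^\top P\zeta(t)+\int_{-r}^0y(t+\tau)^\top\big[rS+(\tau+r)U\big]y(t+\tau)\,d\tau.\tag{7}$$

With block columns matching those of $\chi$, put
$$
\begin{aligned}
E&:=\begin{bmatrix}0&I_n&0&0\\0&0&0&rI_\varrho\end{bmatrix},&
F&:=\begin{bmatrix}D_1&A_1&A_2&rA_3\\0&L_d(0)A_4&L_d(0)A_5-L_d(-r)&-\widehat{\mathsf L}_d\end{bmatrix},\\
\Gamma&:=\begin{bmatrix}0&A_4&A_5&0\end{bmatrix},&
\Sigma&:=\begin{bmatrix}D_2&C_1&C_2&rC_3\end{bmatrix}.
\end{aligned}
$$
These matrices are polynomial in $r$, because $L_d(0)$ and $L_d(-r)$ do not depend on $r$.

Lemma 2 and (2) give $r\dot\eta=L_d(0)y(t)-L_d(-r)y(t-r)-\widehat{\mathsf L}_d\eta$. Hence $\zeta$ is locally absolutely continuous, and
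$$\zeta=E\chi,\qquad y=\Gamma\chi,\qquad z=\Sigma\chi,\qquad\dot\zeta=F\chi.\tag{8}$$
The first three identities hold for all $t\ge0$. The last holds wherever the first equation of (1) does.

### 4.2. The range conditions and their proof

The conditions involve $g(r):=(r-r_1)(r-r_2)$ and the matrices
$$\Pi:=P+\big[0_{n\times n}\oplus(\mathsf D_d\otimes S)\big],\qquad
\Theta:=\begin{bmatrix}J_1^{-1}&\Sigma\\ \Sigma^\top&\Phi\end{bmatrix},$$
where
$$\Phi:=\mathrm{Sy}(E^\top PF)+r\Gamma^\top(S+U)\Gamma-\big[J_3\oplus0_{n\times n}\oplus rS\oplus(r\mathsf D_d\otimes U)\big]-\mathrm{Sy}\big(\begin{bmatrix}\Sigma^\top J_2&0\end{bmatrix}\big).$$
Conditions (9) below are (22)–(25) of Feng & Nguang (2018), with the blocks belonging to $y$ given their size $\nu$ where that paper prints $n$.

**Theorem 1.** *Let $J_1\prec0$. Suppose that there are symmetric polynomial matrices $P,S,U$ and multipliers $\widehat P,\widehat S,\widehat U,\Psi\in\mathrm{SoS}$ of matching sizes such that*
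$$\Pi+g\widehat P\in\mathrm{SoS}_+,\quad S+g\widehat S\in\mathrm{SoS},\quad U+g\widehat U\in\mathrm{SoS},\quad-\Theta+g\Psi\in\mathrm{SoS}_+.\tag{9}$$
*Then (1) is dissipative over $[r_1,r_2]$ for the supply rate (4), with the nonnegative functional (7). It is also exponentially stable uniformly over $[r_1,r_2]$. In particular, its origin is globally uniformly asymptotically stable for every $r\in[r_1,r_2]$.*

*Proof.* A *constant* means a positive number independent of $t$, of the solution and of $r\in[r_1,r_2]$. By compactness, constants bound $r$, $1/r$ and the norms of all the matrices above, including $L_d(\tau)$ for $\tau\in[-r,0]$.

*Step 1: dissipativity.* On $[r_1,r_2]$ we have $g\le0$, so (9) gives $\Pi,S,U\succeq0$ and $\Theta\prec0$. Multiplying $\Theta$ on the right by $\mathrm{Col}(-J_1\Sigma,I)$ and on the left by its transpose gives $\Phi-\Sigma^\top J_1\Sigma\prec0$. By compactness, this matrix is $\preceq-2\epsilon I$ for some constant $\epsilon$. Evaluating its quadratic form at $\chi=\chi(t)$ and using (8), we obtain, for every $t\ge0$,
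$$2\zeta^\top PF\chi+r|y(t)|^2_{S+U}-r|y(t-r)|_S^2-r|\eta|^2_{\mathsf D_d\otimes U}\le s(z,w)-2\epsilon|\chi|^2.\tag{10}$$

By Lemma 2, applied to the products $y_iy_j$, the function $v$ is locally absolutely continuous. Wherever the first equation of (1) holds,
$$\dot v=2\zeta^\top PF\chi+r|y(t)|^2_{S+U}-r|y(t-r)|_S^2-\int_{-r}^0|y(t+\tau)|_U^2\,d\tau.$$
Lemma 1 with $M=U$ bounds this by the left side of (10). In (7), drop the nonnegative term containing $U$ and apply Lemma 1 with $M=S$. The two results are
$$\dot v\le s(z,w)-2\epsilon|\chi|^2,\qquad v\ge\zeta^\top\Pi\zeta\ge0.\tag{11}$$
This proves dissipativity.

For the rest of the proof let $w=0$. Then $s(z,0)=z^\top J_1z\le0$, so $v$ is nonincreasing.

*Step 2: two estimates over one delay period.* Put $Q(t):=\int_t^{t+r}|\chi(\sigma)|^2d\sigma$. Since $y(\sigma-r)$ is a block of $\chi(\sigma)$, we have $\int_{t-r}^t|y|^2\le Q(t)$. Therefore (7) gives
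$$v(t)\le\|P\|\,|\zeta(t)|^2+r\|S+U\|\,Q(t).$$
Next, $|\zeta(t)|^2\le|\zeta(\sigma)|^2+2\int_t^{t+r}|\zeta||\dot\zeta|$ for all $\sigma\in[t,t+r]$. Averaging over $\sigma$ and using (8) yields
$$|\zeta(t)|^2\le\big(r^{-1}\|E\|^2+2\|E\|\|F\|\big)Q(t).$$
Integrating (11) gives $2\epsilon Q(t)\le v(t)-v(t+r)$. Hence there is a constant $a$ such that
$$a\big[v(t)-v(t+r)\big]\ge v(t)+|\zeta(t)|^2.\tag{12}$$

For the second estimate put $h(t):=r|y(t-r)|_S^2\ge0$ and return to (10). Since $U\succeq0$ and $s\le0$, there is a constant $b$ such that
$$
\begin{aligned}
h(t)-h(t+r)&\ge2\epsilon|\chi|^2+2\zeta^\top PF\chi-r|\eta|^2_{\mathsf D_d\otimes U}\\
&\ge\epsilon|\chi(t)|^2-b|\zeta(t)|^2.
\end{aligned}\tag{13}
$$
The last line uses $|2\zeta^\top PF\chi|\le\epsilon|\chi|^2+\epsilon^{-1}\|PF\|^2|\zeta|^2$ and $r|\eta|\le|\zeta|$.

*Step 3: contraction.* Let $W:=ab\,v+h\ge0$. Choose a constant $\kappa<1$ with $\kappa a\le1$ and $\kappa r\|S\|\le\epsilon$, so that $\kappa h\le\epsilon|\chi|^2$. Adding $b$ times (12) to (13) cancels $|\zeta|^2$ and leaves
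$$W(t)-W(t+r)\ge b\,v(t)+\epsilon|\chi(t)|^2\ge\kappa W(t),\qquad t\ge0.\tag{14}$$
Thus $W(t+r)\le(1-\kappa)W(t)$. Since $v$ and $W$ are nonnegative, (14) also gives $\epsilon|\chi(t)|^2\le W(t)$.

Let $N:=\max\{|\xi|,\|\phi\|_\infty\}$. By (6) and (7), there is a constant $c$ such that
$$W(t)\le ab\,v(0)+r\|S\|\|\phi\|_\infty^2\le cN^2,\qquad0\le t<r.$$
Iterating the contraction, we get for every $t\ge0$
$$\epsilon|\chi(t)|^2\le W(t)\le cN^2(1-\kappa)^{\lfloor t/r\rfloor}\le cN^2(1-\kappa)^{t/r_2-1}.$$
Finally, $x(t)$ is a block of $\chi(t)$, and for $\tau\in[-r,0)$ the vector $y(t+\tau)$ is a block of $\chi$ at time $t+\tau+r\ge t$. Hence (3) holds with
$$C^2=\frac{c}{\epsilon(1-\kappa)},\qquad\alpha=-\frac{\ln(1-\kappa)}{2r_2}.\qquad∎$$

**Remark 2.** Feng & Nguang (2018) also assume that $A_5$ has spectral radius less than one. The proof above does not invoke this assumption. As is familiar from matrix inequality tests for neutral systems, it follows from the other conditions. The third diagonal block of $\Phi-\Sigma^\top J_1\Sigma\prec0$ is
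$$rA_5^\top(S+U)A_5-rS-C_2^\top J_1C_2,$$
so $S-A_5^\top SA_5\succ0$. If $A_5u=\lambda u$ with $u\neq0$, then $(1-|\lambda|^2)u^*Su>0$, and $S\succeq0$ forces $|\lambda|<1$. Omitting the assumption therefore certifies no additional systems.

### 4.3. Comparison with the original proof

Step 1 is the calculation of Feng & Nguang (2018) in condensed form. There are two small changes. First, Lemma 2 avoids differentiating $y$, which may have jumps. Second, the sign of $g$ replaces the appeal to Scherer & Hol (2006). Their Positivstellensatz concerns the converse passage from matrix inequalities to SoS certificates, which Theorem 1 does not assert.

The main saving lies in Steps 2 and 3. The original proof keeps only a bound of the form $\dot v\le-\epsilon|x|^2$ from (11). To recover the full state it then needs a lower bound for $v$ in terms of $|x|$, input to state stability of the difference equation, and a parameter dependent version of the nonlinear theorem of Gu & Liu (2009). Keeping the block $y(t-r)$ of $\chi$ makes all three unnecessary, because the history stored at time $t$ passes through this block during $[t,t+r)$. They are replaced by the sum of (12) and (13).

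The proof also needs less than the energy method of Safi *et al.* (2017). The only lower bound it uses for the functional is $v\ge0$, so the weights need not be made definite and no equivalence of norms has to be proved. Since (14) holds at every instant, there is no separate passage from the $L^2$ norm to the uniform norm.

## 5. Conclusion

For the linear system (1) with a constant delay in $[r_1,r_2]\subset(0,\infty)$ and $J_1\prec0$, the theorem of Feng and Nguang follows from Bessel's inequality, the product rule and one contraction over a delay period. The proof uses their functional and their conditions (9) unchanged. It also yields an exponential bound for the undisturbed system in the uniform norm, valid with the same constants over the whole delay interval.
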